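# Mode Penalised Least Squares: The Exact Probability of a False Mode

Claude

*Autonomous unpublished manuscript*

**Keywords and Phrases:** complexity penalised estimation, piecewise monotonic regression, number of modes, concave majorant, log-correlated fields

**Mathematical Subject Classification:** 62G08, 62G20, 60G70, 60F05

## Abstract

We determine the penalty at which mode penalised least squares stops inventing modes. Data are an arbitrary signal of length $n$ plus Gaussian white noise of variance $\sigma^2$, and each turning point of the fit costs $\gamma$. Let $\gamma=\sigma^2(3\sqrt3\ln n+zv\sqrt{\ln n})$, with an explicit constant $v=2.186\ldots$. The largest probability, over all signals, that the fit has more turning points than the signal tends to $1-\Phi(z)^2$ if $z>0$, and to $1$ if $z<0$. For all $n$ and $\gamma$, the expected number of excess turning points is at most $2+68\,n\exp(-\gamma/(3\sqrt3\sigma^2))$. Constant signals show that the exponent is sharp.

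## 1 Introduction

This paper is concerned with the choice of the hyperparameter in mode penalised regression. We begin with the functional and the question it raises.

Let $T=\{1,\dots,n\}$. For $x\in\mathbb R^n$, let $\kappa(x)$ be the number of sign changes in the sequence of nonzero differences $x_{i+1}-x_i$. This is the number of *turning points* of $x$, maxima and minima counted alike. Given data $y$, consider

$$H_\gamma(x)=\gamma\,\kappa(x)+\sum_{i=1}^n(y_i-x_i)^2,\qquad\gamma\ge0.\tag{1}$$

The least number of intervals in a partition on which $x$ alternately increases and decreases is $\kappa(x)+1$. Hence (1) is the functional from Example 7 of F. Friedrich et al. (2005), who minimise it for all $\gamma$ simultaneously. Their algorithm returns a whole scale of estimates. *From which point of this scale on can the number of modes be trusted?*

For piecewise constant fits, the classical choice is Schwarz' penalty of $2\sigma^2\ln n$ per jump, see Y.-C. Yao (1988). For (1) it is far too small: it finds about $n^{0.615}$ turning points in pure noise. A monotone piece can collect noise on all scales at once, and the critical penalty turns out to be $3\sqrt3\,\sigma^2\ln n$.

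Above this value a second mechanism takes over. One additional turning point reverses the direction of the fit at an end of the series, and the benefit of this reversal fluctuates on the scale $\sqrt{\ln n}$. The two ends produce the limit $1-\Phi(z)^2$, where $\Phi$ is the standard normal distribution function.

Let us indicate related work. Least squares with a prescribed number of turning points was studied by I. C. Demetriou and M. J. D. Powell (1991). One-sided statements about the number of modes go back to D. Donoho (1988), and P. L. Davies and A. Kovac (2001) obtain them from multiresolution conditions on residuals. The closest published estimates known to us concern unimodal least squares, see P. Bellec (2018), S. Chatterjee and J. Lafferty (2019), and N. Flammarion et al. (2019). They bound the effect of an unknown mode by a multiple of $\ln n$. Our question requires two-sided estimates with error $o(\sqrt{\ln n})$, and a comparison which is uniform in the signal. We know of no earlier calibration of (1).

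Three ideas are borrowed. Cancelling a peak against an adjacent valley is familiar from topological persistence, see H. Edelsbrunner et al. (2002). The description of concave majorants is due to E. Sparre Andersen, F. Spitzer and P. Groeneboom (1983); we quote it from J. Abramson et al. (2011). The second moment method with a barrier comes from M. Bramson (1978), see also L.-P. Arguin (2016).

The results are stated in Section 2. Section 3 contains the deterministic comparison of estimate and signal. Sections 4 and 5 treat monotone and unimodal fits to noise, and Section 6 completes the proofs.

## 2 Formulation of the Results

Throughout, $y=f+\sigma\varepsilon$ with $f\in\mathbb R^n$ and independent standard normal variables $\varepsilon_i$. Monotonicity is meant in the weak sense. The sets $\{\kappa\le k\}$ are closed, and therefore (1) has minimisers. We write $\hat x_\gamma$ for any measurable choice of one. Set

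$$c=3\sqrt3,\qquad v^2=\frac{2\pi^2}3-3+\ln4-2\sum_{m\ge2}\frac1{m^2}\ln\frac{m^2}{m^2-1}=4.78\ldots$$

**Theorem 1** *Let $z\ne0$ and $\gamma=\sigma^2(c\ln n+zv\sqrt{\ln n})$. Then*

$$\lim_{n\to\infty}\ \sup_{f\in\mathbb R^n}\mathbb P\big(\kappa(\hat x_\gamma)>\kappa(f)\big)=\begin{cases}1,&z<0,\\1-\Phi(z)^2,&z>0.\end{cases}$$

*For constant $f$, the probability tends to $1$ if $z<0$, and to $2(1-\Phi(z))^2$ if $z>0$.*

Since $\kappa(\hat x_\gamma)$ decreases in $\gamma$, the supremum tends to zero along a sequence $\gamma_n$ if and only if $(\gamma_n/\sigma^2-c\ln n)/\sqrt{\ln n}\to\infty$. The second result covers the rest of the scale.

**Theorem 2** *(i) For all $n$, $f$ and $\gamma\ge0$,*

$$\mathbb E\big(\kappa(\hat x_\gamma)-\kappa(f)-2\big)_+\le68\,n\,e^{-\gamma/(c\sigma^2)}.$$

*(ii) There is a constant $C$ such that, for constant $f$ and uniformly in $\gamma\ge0$,*

$$\mathbb P\Big(\kappa(\hat x_\gamma)\ge\big\lfloor n\,e^{-\gamma/(c\sigma^2)}(\ln n)^{-C}\big\rfloor\Big)\longrightarrow1 .$$

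**Example 1** Choose $z$ with $\Phi(z)^2=0.95$, so that $zv\approx4.27$. Then $\kappa(\hat x_\gamma)$ is a lower confidence bound for $\kappa(f)$ whose worst-case coverage tends to exactly $0.95$. If instead $\gamma=b\sigma^2\ln n$ with $0<b<c$, then pure noise produces $n^{1-b/c+o_P(1)}$ turning points.

By scaling we may take $\sigma=1$. We abbreviate $\lambda=\ln n$ and $\psi=\sqrt3-1$, so that $c/3=1+\psi$. The *gain* of fitting $g$ to a vector $\xi$ is

$$q(g,\xi)=\|\xi\|^2-\|\xi-g\|^2=2\langle g,\xi\rangle-\|g\|^2.$$

It is additive over functions $g$ with disjoint supports. Let

$$Y(\xi_1,\dots,\xi_m)=\max\{q(g,\xi):g_1\ge\dots\ge g_m\ge0\},$$

with the value $0$ for $m=0$. The gains available at the two ends are

$$L^\pm=Y(\pm\varepsilon_1,\dots,\pm\varepsilon_n),\qquad R_j^\pm=Y(\pm\varepsilon_n,\dots,\pm\varepsilon_{n-j+1}),\qquad R^\pm=R_n^\pm.$$

A *bump* with *summit* $t$ is a nonnegative signal which increases on $[1,t]$ and decreases on $[t,n]$. Its gain on $\varepsilon$ is at most

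$$X_t=Y(\varepsilon_t,\dots,\varepsilon_1)+Y(\varepsilon_{t+1},\dots,\varepsilon_n),$$

and $W_n=\max_tX_t$ is the largest gain of any bump. We write $W^*$ for the larger of the values of $W_n$ at $\varepsilon$ and at $-\varepsilon$.

## 3 A Cancellation Principle

This section is deterministic. Let $x$ minimise (1), with $k=\kappa(x)\ge1$. Choose $1=a_0<a_1<\dots<a_{k+1}=n$ such that $x$ is nonconstant and alternately increasing and decreasing on the *slopes* $[a_j,a_{j+1}]$. Slopes with $1\le j<k$ are called *inner*. Each turning point $a_j$, $1\le j\le k$, is a peak or a valley.

Let $U_j=[a_{j-1},a_{j+1}]$. For a peak $a_j$, define the level $s_j$ as the largest of the numbers

$$\min(f_i,x_i),\quad i\in U_j,\qquad\text{and}\qquad x_{a_l},\quad l=j\pm1,\ 1\le l\le k.$$

Then $s_j\le x_{a_j}$, and $f_i\le s_j$ for all $i\in U_j$ with $x_i>s_j$. For a valley, interchange minima and maxima. An inner slope is *spurious* if the level of its peak does not exceed the level of its valley. Let $u$ be the number of spurious slopes.

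Each spurious slope has to be paid for by the noise.

**Lemma 1** *If $[a_j,a_{j+1}]$ is spurious, then there is a bump with summit $a_j$ or $a_{j+1}$, supported in $U_j$ or $U_{j+1}$ respectively, whose gain on $\varepsilon$ or on $-\varepsilon$ is at least $\gamma$. In particular, $u\ge1$ implies $\gamma\le W^*$.*

*Proof.* By symmetry, let $a_j$ be the peak. With $s=s_j\le s_{j+1}$, define the bumps

$$g=(x-s)_+\mathbf 1_{U_j},\qquad g'=(s-x)_+\mathbf 1_{U_{j+1}},$$

and set $x'=x-g+g'$. On the three slopes in $[a_{j-1},a_{j+2}]$, the signal $x'$ equals $\min(x,s)$, $s$, and $\max(x,s)$, respectively. Hence it increases there. It agrees with $x$ outside this interval, and at those end points which are turning points. Thus $\kappa(x')\le k-2$.

We have $f\le s$ on the support of $g$, and $f\ge s$ on that of $g'$. Therefore

$$\|y-x'\|^2-\|y-x\|^2=q(g,y-s)+q(g',s-y)\le q(g,\varepsilon)+q(g',-\varepsilon).\tag{2}$$

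The left-hand side is at least $2\gamma$, since $x$ is a minimiser. □

The other slopes leave a trace in the signal.

**Lemma 2** *We have $\kappa(f)\ge k-2-4u$. If $u=0$ and $k\ge2$, then $f$ is not constant.*

*Proof.* Call $j\in[1,k]$ *sound* if $a_j$ lies on no spurious slope. For a sound peak, $s_j>s_l\ge x_{a_l}$ for each neighbouring turning point $a_l$. Hence there is $p_j\in U_j$ with $\min(f_{p_j},x_{p_j})=s_j$. For a sound valley there is $p_j\in U_j$ with $\max(f_{p_j},x_{p_j})=s_j$.

Let $j$ and $j+1$ be sound, with $a_j$ a peak, say. Then

$$f_{p_j}>f_{p_{j+1}}\qquad\text{and}\qquad x_{p_j}>x_{p_{j+1}}.$$

If $p_j\ge p_{j+1}$, then both points lie in $[a_j,a_{j+1}]$. Since $x$ decreases there, this contradicts the second inequality. Hence $p_j<p_{j+1}$.

Consequently, a run of $r$ consecutive sound indices yields at least $r-2$ sign changes in the differences of $f$. Maximal runs are separated by at least two unsound indices, so their points $p_j$ span disjoint intervals. There are at least $k-2u$ sound indices and at most $u+1$ runs. This gives the bound. The last assertion follows from $f_{p_1}\neq f_{p_2}$. □

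The two remaining turning points are connected with the ends of $T$. Let the *initial* and *final direction* of $f$ be the signs of its first and last nonzero difference. For constant $f$, both are positive. Let $S_j=\varepsilon_n+\dots+\varepsilon_{n-j+1}$, and let $J_d$ be a location of the minimum of $S_0,\dots,S_d$.

**Lemma 3** *Let $u=0$ and $k>\kappa(f)$. Then the first slope of $x$ runs against the initial direction of $f$, or the last slope runs against its final direction. If the last slope decreases and the final direction of $f$ is positive, then*

$$\gamma\le X_{a_k}+R^--R^+_{J_d}\qquad\text{for }1\le d\le n-a_k.\tag{3}$$

The other three cases reduce to this one by reversal of time or of signs.

*Proof.* If $k=1$, then $f$ is monotone and the first claim is clear. If $k\ge2$, then $f$ has $k-1$ alternating differences between $p_1$ and $p_k$, with the directions of the inner slopes. If $f$ agreed with $x$ in direction at both ends, there would be $k+1$ alternating differences, contrary to $\kappa(f)<k$.

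Now consider the case of (3). Write $a=a_k$ and $s=s_k$, and take for $p=p_k$ the leftmost admissible point. Then $f$ increases on $[p,n]$. For $k=1$ this is clear. For $k\ge2$, a negative difference in $[p,n]$ would be followed by a positive one, and again there would be $k+1$ alternating differences. Hence

$$f\ge s\ \text{ on }[p,n],\qquad f<s\ \text{ on }[a,p),\tag{4}$$

where the second statement follows from $x\ge s$ on $[a,p)$ and the choice of $p$.

Let $g=(x-s)_+\mathbf 1_{U_k}$ and $g'=(s-x)_+\mathbf 1_{[a,n]}$. The support of $g'$ consists of the last $m\ge0$ points of $T$, and lies to the right of $p$. The signal $x'=x-g+g'$ increases on $[a_{k-1},n]$, equals $s$ on $[a,n]$, and satisfies (2).

Write $J=J_d$. Let $g''$ be the nonnegative increasing signal, supported on the last $J$ points, which attains $R_J^+$. Then $\kappa(x'+g'')\le k-1$, and minimality of $x$ gives

$$\gamma\le q(g,\varepsilon)+q(g',-\varepsilon)-q(g'',y-s)\le X_a+R^--R_J^+-2\langle g'',f-s\rangle .$$

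Let $F_j$ be the sum of $f-s$ over the last $j$ points. It remains to show that $F_j\ge0$ for all $j\le J$, since then $\langle g'',f-s\rangle\ge0$ by summation by parts.

For $j\le m$ this follows from (4). So let $J>m$, and set $I=[n-J+1,n-m]$. Lowering $x$ on $I$ by a small constant keeps it decreasing on $[a,n]$, because $x_{n-m}\ge s>x_{n-m+1}$ if $m\geq1$. By minimality, $\sum_I(y_i-x_i)\ge0$. Since $x\ge s$ on $I$, we obtain

$$F_J-F_m\ge S_m-S_J\ge0,$$

and hence $F_J\ge0$. By (4), the sequence $F_0=0,F_1,\dots,F_J$ first increases and then decreases. Thus all its members are nonnegative. □

## 4 Monotone Fits to Noise

In this section, $Y_m=Y(\varepsilon_1,\dots,\varepsilon_m)$. We realise the noise as $\varepsilon_i=B_i-B_{i-1}$ with a two-sided Brownian motion $B$.

**Lemma 4** *For $m\ge1$,*

$$Y_m=2\int_0^\infty\max_{0\le j\le m}(B_j-sj)\,ds,\qquad\mathbb EY_m=\sum_{i=1}^m\frac1{2i},\qquad\mathbb Ee^{Y_m/3}\le(em)^{\psi/2}.$$

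*Proof.* For $g\ge0$ we have $q(g,\varepsilon)=2\int_0^\infty\sum_{i:g_i>s}(\varepsilon_i-s)\,ds$. If $g$ decreases, its level sets are initial intervals, and the integrand is at most the stated maximum. Equality holds if $g$ is the positive part of the slope of the least concave majorant of $(B_j)_{0\le j\le m}$. A face of length $\ell$ and increment $\Delta$ then contributes $\Delta_+^2/\ell$.

The face lengths are distributed as the cycle lengths of a uniform random permutation. Given the lengths, the increments of the unordered faces are independent and $N(0,\ell)$, see J. Abramson et al. (2011), Theorems 1 and 2. The number of cycles is a sum of independent Bernoulli variables with means $1/i$, $i\le m$. For standard normal $Z$ we have $\mathbb EZ_+^2=1/2$ and $\mathbb Ee^{Z_+^2/3}=1+\psi/2$. This gives the mean, and $\mathbb Ee^{Y_m/3}=\prod_{i\le m}(1+\psi/(2i))$. □

It follows that $\mathbb Ee^{(X_t-c\lambda)/3}\le3/n$. Since $\sum_{d\le n}(n/d)^{2/3}\le3n$, Markov's inequality yields

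$$\mathbb P\Big(\max_t\Big\{X_t+2\ln\frac n{n-t+1}\Big\}\ge c\lambda+r\Big)\le9e^{-r/3}.\tag{5}$$

In particular, $W^*\le c\lambda+O_P(1)$.

For finer information we separate the scales. Let

$$M(s)=\sup_{h\ge0}(B_h-sh),\qquad G(a,b)=2\int_{e^{-b/2}}^{e^{-a/2}}M(s)\,ds,$$

with $G(a,b)=0$ if $b\le a$. The lengths $\ell_i$ and slopes $r_i$ of the faces of the concave majorant of $B$ on $[0,\infty)$ form a Poisson process on $(0,\infty)^2$. Its intensity is $\ell^{-1/2}\varphi(r\sqrt\ell)\,d\ell\,dr$, where $\varphi=\Phi'$, see J. Abramson et al. (2011), Theorem 16. Moreover, $M(s)=\sum_i\ell_i(r_i-s)_+$.

In the coordinates $\tau=-2\ln r$ and $\chi=r\sqrt\ell$, the intensity becomes $\varphi(\chi)\,d\tau\,d\chi$ on $\mathbb R\times(0,\infty)$, and

$$G(a,b)=\sum_i\chi_i^2\,\big(K(b-\tau_i)-K(a-\tau_i)\big),\qquad K(r)=(1-e^{-r/2})_+^2.\tag{6}$$

Here $K$ is a distribution function on $[0,\infty)$ with mean $3$. The weight in (6) takes values in $[0,1]$, and its integral over $\tau$ is $b-a$. Let $\Psi(\theta)=(1-2\theta)^{-1/2}-1$. Campbell's formula and the convexity of $\Psi$ give, for $a\le b$,

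$$\mathbb EG(a,b)=\frac{b-a}2,\qquad\ln\mathbb Ee^{G(a,b)/3}\le\frac{b-a}2\,\Psi(1/3)=\frac{b-a}2\,\psi.\tag{7}$$

We shall also use that, by reflection and time inversion, for $r,m>0$,

$$\mathbb P\Big(\max_{h\le m}B_h\ge r\sqrt m\Big)=\mathbb P\Big(B_h\ge\frac{rh}{\sqrt m}\text{ for some }h\ge m\Big)\le e^{-r^2/2}.\tag{8}$$

The next lemma links the discrete and the continuous gains. The variable $V=2\int_1^\infty\sup_{j\in\mathbb N_0}(B_j-sj)\,ds$ is almost surely finite, since $B_j/j\to0$.

**Lemma 5** *Let $N>1$, $w=2\ln N$ and $m\ge1$. With probability at least $1-(m+2)e^{-N^2/2}$,*

$$G(w,\ln m-w)-2\le Y_m\le V+G(0,\ln m+w)+2 .$$

*Proof.* For the upper bound, split the integral in Lemma 4 at $1/(N\sqrt m)$ and at $1$. If $\max_{h\le m}B_h\le N\sqrt m$, then the lowest part is at most $2$.

For the lower bound, keep only $N/\sqrt m\le s\le1/N$. Suppose that $B_h<Nh/\sqrt m$ for all $h\ge m$, and that $B_{j+h}-B_j\le N$ for all integers $0\le j<m$ and all $h\in[0,1]$. Then $M(s)$ is attained in $[0,m)$, and rounding the location down costs at most $N$. After integration the error is at most $2$. The exceptional probabilities are bounded by (8). □

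**Lemma 6** *We have $Y_n=G(0,\lambda)+O_P(\ln\lambda)$, and*

$$\max_{0\le m\le n}\Big\{Y_n-Y_m-2\ln\frac n{m+1}\Big\}\le O_P(\ln\lambda).$$

*Proof.* With probability tending to one, Lemma 5 holds with $N=\lambda$ for all $m\le n$. The first claim then follows from (7). Moreover,

$$Y_n-Y_m\le V+4+G(0,w)+G\big(\ln\max(m,1)-w,\ \lambda+w\big).$$

By (7), $\mathbb P(G(b-j,b)>2j+r)\le e^{-j(2/3-\psi/2)-r/3}$ for every $b$, and this is summable over $j\in\mathbb N$. Hence $\sup_{d\ge0}\{G(b-d,b)-2d\}=O_P(1)$ for $b=\lambda+w$, which gives the second claim. □

We can now identify the fluctuations at the ends.

**Proposition 1** *The pair $(L^+-L^-,\,R^+-R^-)/(v\sqrt\lambda)$ converges in law to two independent standard normal variables.*

*Proof.* By Lemma 4, computing $L^\pm$ and $R^\pm$ from the first and the second half of the noise, respectively, decreases them by amounts with bounded mean. Thus it suffices to treat one end.

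Let $M^-$ and $G^-$ be formed from $-B$, and set $\eta_j=G(j,j+1)-G^-(j,j+1)$. By Lemma 6,

$$L^+-L^-=\sum_{0\le j<\lambda}\eta_j+O_P(\ln\lambda).$$

The paths $\omega_j=(e^{-j/2}(B_{e^jh}-B_{e^j}))_{1\le h\le e}$, $j\in\mathbb Z$, are independent and identically distributed. The centred variable $\eta_j$ is a fixed function of $(\omega_{j+i})_{i\in\mathbb Z}$.

We use P. Billingsley (1968), Theorem 21.1. Suppose that the $L^2$-distances of $\eta_0$ from functions of $\omega_{-r},\dots,\omega_r$ are summable in $r$. Then $m^{-1/2}\sum_{0\le j<m}\eta_j$ is asymptotically centred normal with variance $\sum_{j\in\mathbb Z}\mathbb E\eta_0\eta_j$, provided this sum is positive.

To check the hypothesis, suppress the increments of $B$ outside $[e^{-r},e^r]$. For $e^{-1/2}\le s\le1$, this changes $M(s)$ and $M^-(s)$ by at most

$$\sup_{h\le e^{-r}}|B_h|+\sup_{h\ge e^r}(|B_h|-h/2)_+ .$$

By (8) and the Cauchy–Schwarz inequality, this has $L^2$-norm $O(e^{-r/2})$.

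It remains to compute the variance. It is the integrated covariance of the stationary process $\tau\mapsto s(M(s)-M^-(s))$, $s=e^{-\tau/2}$, namely

$$4\int_0^\infty\operatorname{Cov}(M(1),M(s))\,ds-4\int_0^\infty\operatorname{Cov}(M(1),M^-(s))\,ds.\tag{9}$$

Campbell's formula gives $\operatorname{Cov}(M(1),M(s))=3\int_0^\infty(r-1)_+(r-s)_+r^{-5}\,dr$. So the first term equals $3$.

For the second, recall that $M(s)$ is exponential with rate $2s$. The formula of J. L. Doob (1949) for two linear boundaries then reads, for $x,y>0$,

$$\mathbb P(M(1)>x,\,M^-(s)>y)=\sum_{m\ge1}(e^{-2C_m}+e^{-2C_m'})-\sum_{m\ge2}(e^{-2A_m}+e^{-2A_m'}),$$

where

$$\begin{aligned}A_m&=(m+(m-1)s)(mx+(m-1)y),&C_m&=mx(m+(m+1)s)+my(m-1+ms),\\A_m'&=(m-1+ms)((m-1)x+my),&C_m'&=mx(m+(m-1)s)+my(m+1+ms).\end{aligned}$$

Integrate over $x,y,s>0$ and multiply by $4$. For $m\ge2$, each $A$-term gives $m^{-2}(m-1)^{-2}$, and each $C$-term gives $m^{-2}\ln(m^2/(m^2-1))$. The two terms with $m=1$, minus the product $1/(4s)$ of the means, give

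$$\int_0^\infty\Big(\frac1{s(1+2s)}+\frac1{2+s}-\frac1s\Big)ds=-\ln4 .$$

These integrals, and their sum over $m$, converge absolutely. Since $\sum_{m\ge2}m^{-2}(m-1)^{-2}=\pi^2/3-3$, the expression (9) equals $v^2$. □

## 5 The Best Bump

We now show that (5) is sharp up to $O(\ln\lambda)$. Two summits at distance $D$ see independent noise on scales below $D$, and essentially the same noise on scales above $D$. Their gains therefore behave like the positions in a branching random walk.

**Proposition 2** *There is $C_0\ge1$ such that $\mathbb P(W_n<c\ln n-C_0\ln\ln n)\le1/n$ for all large $n$.*

*Proof.* Let $N$ be a large integer, $w=2\ln N$, and $\rho=100\ln N$. For an integer $t$, let $G_t$ be the sum of the two independent copies of $G$ formed from $B_{t+h}-B_t$ and from $B_t-B_{t-h}$. It has the representation (6) with intensity $2\varphi(\chi)\,d\tau\,d\chi$. Let $E_t$ be the event that

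$$G_t(0,b)\ge c(b-4)\ \text{ for }0\le b\le N,\qquad G_t(j,j+2w+1)\le\rho\ \text{ for }j=0,\dots,N.$$

*One summit.* Let $F(b)=\sum_{0<\tau_i\le b}\chi_i^2$, and define $d\mathbb Q=e^{F(N)/3-N\psi}\,d\mathbb P$. Under $\mathbb Q$, the intensity is multiplied by $e^{\chi^2/3}$ on $0<\tau\le N$. The increments $F(j)-F(j-1)$, $1\le j\le N$, are then independent and identically distributed. They have all moments, and their mean is $\Psi'(1/3)=c$.

By the Berry–Esseen theorem, $\mathbb Q(0\le F(N)-cN\le\ln N)\ge N^{-1/2}$. A sequence with nonnegative sum has a cyclic shift all of whose partial sums are nonnegative. Hence the event

$$F(j)\ge cj\ \text{ for }j=1,\dots,N,\qquad F(N)\le cN+\ln N$$

has $\mathbb Q$-probability at least $N^{-3/2}$. It implies the first condition in $E_t$, since by (6)

$$G_t(0,b)\ge\int_0^bF(b-r)\,dK(r)\ge c\int_0^\infty(b-r-1)\,dK(r)=c(b-4).$$

As in (7), we have

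$$\ln\mathbb E_{\mathbb Q}e^{G_t(a,b)/12}\le(b-a)\big(\Psi(5/12)-\Psi(1/3)\big)\le b-a.$$

So the second condition fails with $\mathbb Q$-probability at most $(N+1)e^{2w+1-\rho/12}\le N^{-3}$. Undoing the change of measure, we obtain

$$\mathbb P(E_t)\ge e^{-N}N^{-1/3}(N^{-3/2}-N^{-3})\ge e^{-N}N^{-2}.\tag{10}$$

*Two summits.* Let $1\le t<t'\le e^N$ and $D=t'-t$. Set $a=\max(\ln D-w,0)$ and $b=\min(\ln D+w,N)$.

Restrict the suprema in $G_t(0,a)$ and $G_{t'}(0,a)$ to $h\le D/2$, and call the results $\tilde G$ and $\tilde G'$. If $a>0$, then only slopes $s\ge N/\sqrt D$ occur. By (8), the restriction therefore changes nothing outside an event of probability $4e^{-N^2/4}$.

Let $\hat G$ be formed like $G_t(b,N)$, but with the backward motion started at $t-D/2$ and the forward motion started at $t'+D/2$. Outside an event of probability $2e^{-N^2/16}$, the oscillation of $B$ between these two points is at most $N\sqrt D$. If $b<N$, then only slopes $s\le1/(N\sqrt D)$ occur. Hence $G_t(b,N)\le\hat G+4$ outside that event.

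The variables $\tilde G$, $\tilde G'$ and $\hat G$ depend on disjoint increments of $B$. By (7),

$$\mathbb Ee^{(\tilde G+\tilde G'+\hat G)/3}\le e^{\psi(2a+N-b)}\le e^{\psi(N+a)}.$$

On $E_t\cap E_{t'}$ we have $G_t(a,b)\le\rho$. Thus, outside the exceptional events,

$$\tilde G+\tilde G'+\hat G\ge c(N+a)-8c-\rho-4.$$

Markov's inequality and $e^{-a}\le N^2/D$ now give

$$\mathbb P(E_t\cap E_{t'})\le e^{-N-a+(8c+\rho+4)/3}+6e^{-N^2/16}\le N^{36}e^{-N}/D.\tag{11}$$

*Conclusion.* Let $Z$ count the $t\in[1,e^N]$ for which $E_t$ occurs. By (10) and (11), $\mathbb EZ\ge N^{-2}/2$ and $\mathbb EZ(Z-1)\le4N^{37}$. Hence

$$\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge N^{-42}.$$

On $E_t$ we have $G_t(w,N)\ge c(N-4)-\rho$. Apply Lemma 5 with $m=\lceil N^2e^N\rceil$ on both sides of every $t\in[1,e^N]$. The total exceptional probability is $o(N^{-42})$. Consequently, with probability at least $N^{-43}$, a fixed interval of at most $3N^2e^N$ points carries a bump with gain at least $cN-101\ln N$.

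Finally, choose $N=\lfloor\lambda-47\ln\lambda\rfloor$. Then $T$ contains at least $\lambda^{44}$ disjoint intervals of this size. All of them fail with probability at most $(1-\lambda^{-43})^{\lambda^{44}}\le1/n$. □

This determines the best fit with a given pattern. For $\alpha\in\{+,-\}$, let $D_k^\alpha$ be the largest gain on $\varepsilon$ of a signal which is alternately monotone on $k+1$ consecutive intervals. It is to begin by decreasing if $\alpha=+$, and by increasing if $\alpha=-$.

**Lemma 7** *For fixed $k\ge0$ and $\beta=(-1)^{k+1}\alpha$,*

$$D_k^\alpha=L^\alpha+kc\lambda+R^\beta+O_P(\ln\lambda).$$

*Moreover, $q(x,\varepsilon)\le(\kappa(x)+2)W^*$ for every $x$.*

*Proof.* Cut $x_+$ at the valleys and $x_-$ at the peaks. This writes $x$ as a sum of signed bumps with disjoint supports, one for each turning point and one for each end. The two end bumps are monotone and have the signs $\alpha$ and $\beta$. This proves the last claim, and $D_k^\alpha\le L^\alpha+kW^*+R^\beta$. Now apply (5).

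Conversely, take $k+2$ disjoint blocks of length $\lfloor n/(k+2)\rfloor$, the outer ones at the ends of $T$. Use the optimal monotone bumps on the outer blocks and the optimal bumps on the others, with alternating signs. The result has the required pattern. By Lemma 4, the end terms lose only $O_P(1)$. Proposition 2 applies to the $k$ inner blocks. □

## 6 Proofs of the Theorems

We start with the number of false turning points.

*Proof of Theorem 2.* (i) By Lemma 2, it suffices to show that $\mathbb Eu\le17ne^{-\gamma/c}$. Let $m=\lceil e^{\gamma/c}\rceil$. Since $\sum_j(a_{j+2}-a_{j-1})\le3n$, at most $3n/m$ inner slopes have $a_{j+2}-a_{j-1}>m$.

For every other spurious slope, Lemma 1 provides a bump with gain at least $\gamma$ whose support lies at distance less than $m$ from its summit. For a given summit and sign, such a bump exists with probability at most $(em)^\psi e^{-\gamma/3}$, by Lemma 4. Each summit serves at most two slopes. Therefore

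$$\mathbb Eu\le\frac{3n}m+4n(em)^\psi e^{-\gamma/3}\le\big(3+4(2e)^\psi\big)ne^{-\gamma/c}\le17ne^{-\gamma/c}.$$

(ii) Let $f=0$ and $C=C_0+4$. We may assume that $ne^{-\gamma/c}\ge\lambda^C$, since otherwise there is nothing to prove. Set $m=\lceil e^{\gamma/c}\lambda^{C_0}\rceil$ and $r=\lfloor n/m\rfloor$. Then

$$r\ge\tfrac14ne^{-\gamma/c}\lambda^{-C_0}\ge\tfrac14\lambda^4 .$$

Proposition 2 gives $\mathbb EW_m\ge\gamma+1$ for large $n$, and (5) gives $\mathbb EW_m^2=O(\lambda^2)$.

Place optimal bumps of alternating signs on $r$ disjoint blocks of length $m$. The resulting signal has at most $r$ turning points. By Chebyshev's inequality, its gain is at least $r(\gamma+1/2)$ with probability $1-O(\lambda^{-2})$. In that case minimality implies $q(\hat x_\gamma,\varepsilon)\ge r/2$.

By (5), $W^*\le6\lambda$ with probability tending to one. Lemma 7 then yields

$$\kappa(\hat x_\gamma)\ge\frac r{12\lambda}-2\ge ne^{-\gamma/c}\lambda^{-C}$$

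for large $n$. □

*Proof of Theorem 1.* For $z<0$, both assertions follow from Theorem 2(ii). So let $z>0$.

*Upper bound.* Sparre Andersen's discrete arcsine law states that

$$\mathbb P(J_d=j)=\pi_j\pi_{d-j},\qquad\pi_j=\binom{2j}j4^{-j}\le(j+1)^{-1/2},$$

see W. Feller (1971), Section XII.8. Hence $\mathbb P(J_d+1\le d/\lambda^4)\le3/\lambda^2$ for large $n$. With probability tending to one, $J_d+1>d/\lambda^4$ thus holds for all powers of two $d\le n$. The same is true after reversal of time or of signs.

Suppose that $\kappa(\hat x_\gamma)>\kappa(f)$. If $u\ge1$, then $\gamma\le W^*\le c\lambda+O_P(1)$ by Lemma 1. Otherwise Lemma 3 applies. In the case of (3), let $d$ be the largest power of two not exceeding $n-a_k$. Lemma 6, applied to the reversed noise, gives

$$R^+-R^+_{J_d}\le2\ln\frac n{n-a_k+1}+O_P(\ln\lambda).$$

Inserting this in (3) and using (5), we find

$$\gamma\le c\lambda+R^--R^++O_P(\ln\lambda).$$

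The other three cases are symmetric. For a given $f$, the first claim of Lemma 3 leaves only one case at each end. Hence there are signs $\alpha,\beta$, depending only on $f$, such that overestimation implies

$$zv\sqrt\lambda\le\max\{0,\ \alpha(L^+-L^-),\ \beta(R^+-R^-)\}+O_P(\ln\lambda).$$

The error term depends on the noise alone. By Proposition 1, the upper limit of the supremum over $f$ is at most $1-\Phi(z)^2$.

*Lower bound.* Let $f=0$ on the first half of $T$ and $f=n$ on the second, so that $\kappa(f)=0$. With probability tending to one, $\|\varepsilon\|^2\le2n$. Then, for large $n$, every decreasing signal fits worse than $f$. Moreover, no increasing signal fits better than the two separate increasing fits on the halves.

Replace the fit on the second half by the best one which first increases and then decreases. All these fits are within $2\|\varepsilon\|$ of $f$. Hence the concatenation jumps upwards in the middle and has at most one turning point. By Lemma 7, applied to the second half, the sum of squares falls by

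$$c\lambda+R^--R^++O_P(\ln\lambda).$$

Likewise, a fit on the first half which first decreases and then increases saves $c\lambda+L^+-L^-+O_P(\ln\lambda)$. If one of these savings exceeds $\gamma$, then no minimiser is monotone. By Proposition 1, this has limiting probability $1-\Phi(z)^2$.

*Constant signals.* By Lemmas 1 and 2, $\kappa(\hat x_\gamma)\ge2$ implies $\gamma\le W^*$, which has vanishing probability. It therefore remains to compare $\gamma$ with $\max_\alpha D_1^\alpha-\max_\alpha D_0^\alpha$. With $\Delta=L^+-L^-$ and $\Delta'=R^+-R^-$, Lemma 7 shows that this difference is

$$c\lambda+\tfrac12\big(|\Delta+\Delta'|-|\Delta-\Delta'|\big)+O_P(\ln\lambda).$$

The middle term exceeds $zv\sqrt\lambda$ if and only if $\Delta$ and $\Delta'$ have the same sign and both exceed $zv\sqrt\lambda$ in modulus. By Proposition 1, the limiting probability is $2(1-\Phi(z))^2$. □

We close with two remarks on the scope of the results.

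**Remark 1** At $z=0$, the worst-case limit in Theorem 1 jumps from $1$ to $3/4$. To the left of the jump, false turning points can appear in adjacent pairs anywhere in the series. To the right of it, they need the help of an end. We have not determined the behaviour at $z=0$, which depends on the term of order $\ln\ln n$ in $W_n$.

**Remark 2** The noise is Gaussian throughout, and the calibration requires its variance. The error terms in the proof of Theorem 1 are of order $\ln\ln n$, against a window of width $\sqrt{\ln n}$, so convergence may be slow. Theorem 2(i) holds for every sample size. Neither theorem excludes that weak modes of the signal are missed.
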